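# THE CRITICAL PENALTY ORDER IN OPTIMAL DESIGN OF SEMICONDUCTOR DEVICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We optimize contact currents in the stationary drift-diffusion model without recombination, in dimension $d=2,3$, with a bounded electrostatic potential as design variable. Burger and Pinnau proved that an optimal design exists if two derivatives of the change in potential are penalized in $L^2$. We determine how many derivatives are needed. For devices with Lipschitz geometry, separated contacts and bounded measurable coefficients, a penalty of order $s$ guarantees existence for all devices and all target currents if and only if $s\ge d/2$. The endpoint is included, although the penalty then gives no pointwise control.

For Lipschitz contact data and targets close to the reference current, the exact threshold in the same class is $s=1$. For $s\ge1$ such targets have a unique optimal design, and a decoupled iteration converges to it with contraction factor $1/2$.

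**Key words.** Semiconductor design, drift-diffusion, optimal control, critical Sobolev exponent, nonexistence.

**AMS subject classifications.** 35J50, 49J20, 49K20.

## 1. Introduction.

A standard task in semiconductor design is to adjust the doping profile $C$ so that the contact currents come close to prescribed values. In scaled Slotboom variables, and without recombination, a device is described by

$$\lambda^2\Delta V=e^Vu-e^{-V}v-C,\tag{1.1}$$

$$\operatorname{div}(\mu_ne^V\nabla u)=0,\qquad \operatorname{div}(\mu_pe^{-V}\nabla v)=0\tag{1.2}$$

in a domain $\Omega$. Here $V$ is the potential, $n=e^Vu$ and $p=e^{-V}v$ are the carrier densities, $\mu_n,\mu_p$ are the mobilities, and $\lambda$ is the Debye length. Dirichlet data are given on the contacts, and the rest of the boundary is insulating.

Hinze and Pinnau [13] treated this design problem with $C$ as the control. Burger and Pinnau [4] took $V$ as the control instead. The equations (1.2) then become linear and decouple, and (1.1) serves to recover $C$. Their existence theorem [4, Theorem 3.1] uses the penalty $\frac\epsilon2\|\Delta(V-V^*)\|_{L^2}^2$, where $V^*$ is a reference potential. Its proof depends on the fact that this penalty bounds $V$ in $L^\infty$.

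Later work concerns a globally convergent Gummel iteration [5], on/off-state design [6], the uniqueness question [14], and unbounded $H^1$ doping profiles in thermal equilibrium [16]. To our knowledge, the available existence results for current optimization all use a penalty or constraint that keeps the potential uniformly bounded.

We consider penalties of arbitrary order $s>0$ and impose no a priori bound on the size of $V$. The case $s=2$ is that of [4], and the extension to $s>d/2$ is routine. We prove that bounded optimal potentials still exist at $s=d/2$, for $C^1$ objectives of the contact currents that are bounded below. For planar devices it therefore suffices to penalize $\int|\nabla(V-V^*)|^2$. We also construct a counterexample for every $s<d/2$, in part with nonsmooth coefficients. For targets near the reference current we find a second threshold, $s=1$.

Several ideas come from other settings.

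- Casas and Wachsmuth [7] obtain bounded optimal controls without control constraints for semilinear equations.
- Ahmad Ali, Deckelnick and Hinze [1] certify global optimality of stationary points by a smallness condition on the adjoint.
- Our weighted estimates follow the approach to degenerate equations in [9]. A critical Sobolev condition on the logarithm of a conductivity also appears in recent work on the Calderón problem [19].
- The counterexamples draw on highly conducting fibres [2], intersecting interfaces [15], and weights that are singular on cones [18].

Section 2 formulates the problem and the results. Optimality conditions, existence and regularity are treated in Section 3, and uniqueness and the iteration in Section 4. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Optimal Design with a Penalty of Order $s$.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain. Its Dirichlet boundary $\partial\Omega_D$ is the union of disjoint nonempty compact contacts $\Gamma_1,\dots,\Gamma_m$. We assume regularity in the sense of Gröger [11]: near each boundary point, a bi-Lipschitz chart maps $\Omega$ to $\{x_d>0\}$, and maps $\partial\Omega_D$ to $\emptyset$, $\{x_d=0\}$ or $\{x_d=0,\ x_1\le0\}$.

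A *device* consists of such a geometry, measurable mobilities lying between two positive constants, and functions $V^*,u_D,v_D\in H^1(\Omega)\cap L^\infty(\Omega)$.

Let $H$ be the space of $H^1$ functions vanishing on $\partial\Omega_D$. Let $A$ be the positive self-adjoint realization of $-\Delta$ with form domain $H$. We set

$$X_s=D(A^{s/2}),\qquad |h|_s=\|A^{s/2}h\|_2,$$

and denote the inner product by $(\cdot,\cdot)_s$. Here $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. In particular, $|h|_1=\|\nabla h\|_2$ and $|h|_2=\|\Delta h\|_2$.

For $h=V-V^*\in L^\infty$ put

$$\sigma_n=\mu_ne^{V^*+h},\qquad \sigma_p=\mu_pe^{-V^*-h}.$$

Let $u\in u_D+H$ and $v\in v_D+H$ be the weak solutions of (1.2). Choose smooth functions $\chi_j$ equal to $1$ near $\Gamma_j$ and to $0$ near the other contacts. The current through $\Gamma_j$ is

$$I_j(h)=\int_\Omega(\sigma_n\nabla u-\sigma_p\nabla v)\cdot\nabla\chi_j\,dx.$$

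Given $\epsilon>0$ and $F\in C^1(\mathbb R^m)$ bounded below, the design problem is

$$Q_\epsilon(h)=F(I_1(h),\dots,I_m(h))+\frac\epsilon2|h|_s^2\ \to\ \min_{h\in X_s\cap L^\infty}.\tag{2.1}$$

As in [4], admissible potentials are bounded, but no bound is prescribed. The main example is the *tracking problem*, where $F=\frac12|I-I^*|^2$ and $I=I_1$.

**THEOREM 2.1 (Existence).**

(i) *If $s\ge d/2$, then (2.1) has a minimizer for every device, every $F$ as above, and every $\epsilon>0$.*

(ii) *If $0<s<d/2$ and $\epsilon>0$, then there are a two-contact device, with $u_D,v_D$ constant on each contact, and a target $I^*$ for which the tracking problem has no minimizer.*

For $s\ge1$, let $g(h)$ be the gradient of $I$ in $X_s$. It is given explicitly in Section 4.

**THEOREM 2.2 (Nearby targets).**

(i) *Let $s\ge1$ and let $u_D,v_D$ be Lipschitz. There is $c_*>0$, depending only on $s$ and the device, such that the tracking problem has exactly one minimizer $\bar h$ whenever*

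$$|I^*-I(0)|\le c_*\big(\epsilon+|g(0)|_s^2\big).\tag{2.2}$$

*In this case the iteration (4.1) satisfies $|h^k-\bar h|_s\le2^{-k}|\bar h|_s$.*

(ii) *If $0<s<1$, then there is a two-contact device, with $u_D,v_D$ constant on each contact, whose tracking problem has no minimizer for any $\epsilon>0$ and any $I^*>I(0)$.*

If $g(0)\ne0$, then (2.2) contains an interval of targets that is independent of $\epsilon$.

## 3. Analysis of the Design Problem.

We write $K$ and $c$ for generic positive constants, $\Omega_r=\Omega\cap B(x,r)$ for $x\in\overline\Omega$, and $\langle z\rangle_E$ for the mean of $z$ over $E$. Note that $|\Omega_r|\ge cr^d$ for $r\le1$. We set

$$\mathcal E(\sigma,b)=\min_{w\in b+H}\int_\Omega\sigma|\nabla w|^2,$$

and call the minimizer *$\sigma$-harmonic with data $b$*.

### 3.1. Known Estimates.

The semigroup $e^{-\tau A}$ is sub-Markovian. For some $\kappa>0$ its kernel satisfies

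$$0\le\Theta_\tau(x,y)\le K\tau^{-d/2}e^{-c\tau-c|x-y|^2/\tau},\qquad |\Theta_\tau(x,y)-\Theta_\tau(x',y)|\le K\tau^{-d/2}\Big(\frac{|x-x'|}{\sqrt\tau}\Big)^{2\kappa}.\tag{3.1}$$

See [8, Theorem 7.5] or [3, Theorems 1.1 and 1.2]; for large $\tau$ one uses the spectral gap. It follows, uniformly in $1\le q\le q'\le\infty$, that

$$\|e^{-\tau A}z\|_{q'}\le Ke^{-c\tau}\tau^{-\frac d2(\frac1q-\frac1{q'})}\|z\|_q,\qquad [e^{-\tau A}z]_{C^\kappa}\le K\tau^{-\frac d4-\frac\kappa2}\|z\|_2.\tag{3.2}$$

On $L^1$ we define $A^{-s}=\Gamma(s)^{-1}\int_0^\infty\tau^{s-1}e^{-\tau A}d\tau$. By (3.2), the eigenfunctions of $A$ are bounded, and $A^{-s}$ maps $L^q$ to $L^\infty$ if $s>d/(2q)$. Since $A$ has compact resolvent, $X_s$ embeds compactly into $L^\infty$ for $s>d/2$.

If $w$ is $\sigma$-harmonic with Lipschitz data, then

$$\int_{\Omega_r}|\nabla w|^2\le Kr^{d-2+2\kappa'}\tag{3.3}$$

for some $\kappa'\in(0,1)$. The constants depend only on the geometry, the data and the bounds on $\sigma$. This is the De Giorgi estimate of [3, 8], combined with Campanato's comparison argument for the data.

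The charts also give a Sobolev–Poincaré inequality. There is $\Lambda_0\ge2$ such that, for small $r$, every $z\in H^1$ and a suitable constant $z_0$,

$$\langle|z-z_0|^3\rangle_{\Omega_{2r}}^{1/3}\le Kr\langle|\nabla z|^{3/2}\rangle_{\Omega_{\Lambda_0r}}^{2/3}.\tag{3.4}$$

One may take $z_0=0$ if $z\in H$ and $B(x,2r)$ meets $\partial\Omega_D$.

**LEMMA 3.1.** *Let $0<s<d/2$ and $\gamma=d-2s$. The kernel $G_s$ of $A^{-s}$ satisfies $0\le G_s(x,y)\le K|x-y|^{-\gamma}$ and is continuous in $x\in\overline\Omega\setminus\{y\}$. On every ball compactly contained in $\Omega$,*

$$G_s(x,y)=c_s|x-y|^{-\gamma}+O(1),$$

*where $c_s>0$ depends only on $s$ and $d$.*

*Proof.* The first assertions follow by integrating (3.1). For the last one, consider the difference between $\Theta_\tau(\cdot,y)$ and the Euclidean heat kernel on a slightly larger ball. It solves the heat equation with zero initial values and uniformly bounded lateral values, so it is uniformly bounded. Integrate it against $\tau^{s-1}$ over $(0,1)$. Times $\tau>1$ contribute $O(1)$ for both kernels. □

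### 3.2. First-Order Conditions.

The next estimate controls the linearization error by the Dirichlet energy of the perturbation, however large its amplitude. The proof uses the classical Liouville substitution.

**LEMMA 3.2.** *Let $\sigma$ be bounded above and below by positive constants, and let $w$ be $\sigma$-harmonic with data $b$, where $|b|\le M$. For all $\varphi\in H\cap L^\infty$,*

$$\Big|\mathcal E(\sigma e^\varphi,b)-\mathcal E(\sigma,b)-\int\varphi\,\sigma|\nabla w|^2\Big|\le8M^2\int\sigma|\nabla\varphi|^2.$$

*Proof.* The maximum principle gives $|w|\le M$. For $\zeta\in H\cap L^\infty$, testing with $w\zeta$ and $w\zeta^2$ gives

$$\int\sigma\zeta|\nabla w|^2=-\int\sigma w\nabla w\cdot\nabla\zeta,\qquad \int\sigma\zeta^2|\nabla w|^2\le4M^2\int\sigma|\nabla\zeta|^2.\tag{3.5}$$

The competitor $we^{-\varphi/2}$ yields the upper bound

$$\mathcal E(\sigma e^\varphi,b)\le\int\sigma\big|\nabla w-\tfrac12w\nabla\varphi\big|^2\le\mathcal E(\sigma,b)+\int\varphi\sigma|\nabla w|^2+\frac{M^2}4\int\sigma|\nabla\varphi|^2.$$

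For the lower bound, put $\varphi_1=\min(\varphi,1)$ and let $U$ be $\sigma e^{\varphi_1}$-harmonic with data $b$. Then $z=e^{\varphi_1/2}U$ satisfies $|z|\le2M$, and $\zeta=z-w\in H\cap L^\infty$. Using $z\nabla z=w\nabla w+\zeta\nabla w+z\nabla\zeta$, we find

$$\begin{aligned}\mathcal E(\sigma e^\varphi,b)&\ge\int\sigma\big|\nabla z-\tfrac12z\nabla\varphi_1\big|^2\\ &\ge\mathcal E(\sigma,b)+\int\varphi_1\sigma|\nabla w|^2+\int\sigma|\nabla\zeta|^2-\int\sigma(\zeta\nabla w+z\nabla\zeta)\cdot\nabla\varphi_1.\end{aligned}$$

By (3.5) and Young's inequality, the last two terms together are at least $-4M^2\int\sigma|\nabla\varphi|^2$. Since $0\le\varphi-\varphi_1\le\varphi^2$, (3.5) shows that replacing $\varphi_1$ by $\varphi$ in the linear term costs at most the same amount. □

Let $w_j^n$ and $w_j^p$ be $\sigma_n$- and $\sigma_p$-harmonic with data $\chi_j$. These are the adjoint states. Define

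$$f_j(h)=\sigma_n\nabla u\cdot\nabla w_j^n+\sigma_p\nabla v\cdot\nabla w_j^p\in L^1.$$

The electron part of $I_j$ equals $\frac14[\mathcal E(\sigma_n,u_D+\chi_j)-\mathcal E(\sigma_n,u_D-\chi_j)]$, and the hole part has an analogous form. Lemma 3.2 and (3.5) therefore imply the following.

**PROPOSITION 3.3.** *For $h\in L^\infty$, the function $f_j(h)$ defines a bounded functional on $H$, and*

$$\Big|I_j(h+\varphi)-I_j(h)-\int f_j(h)\varphi\Big|\le K\|\nabla\varphi\|_2^2\qquad\text{for all }\varphi\in H\cap L^\infty.\tag{3.6}$$

*The constant depends only on the device and on a bound for $\|h\|_\infty$.*

Varying along the eigenfunctions of $A$, we conclude that for any $s>0$ a minimizer of (2.1) satisfies

$$\epsilon h=A^{-s}f(h),\qquad f(h)=-\sum_j\partial_jF(I_1(h),\dots,I_m(h))\,f_j(h).\tag{3.7}$$

### 3.3. Existence at the Critical Order.

We need a bound for $f(h)$ that does not involve $\|h\|_\infty$. The first step is a scale-invariant inequality of Trudinger type [17].

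**LEMMA 3.4.** *Let $|h|_{d/2}\le B$, $x\in\overline\Omega$ and $r\le1$. There is $h_0\in\mathbb R$ such that $\langle e^{6|h-h_0|}\rangle_{\Omega_r}\le K(B)$.*

*Proof.* Put $a(\tau)=\tau^{1-d/4}\|Ae^{-\tau A/2}h\|_2$. The spectral theorem gives $\int_0^\infty a^2\,d\tau/\tau\le KB^2$. Split

$$h=\int_0^{r^2}Ae^{-\tau A}h\,d\tau+\int_{r^2}^\infty Ae^{-\tau A}h\,d\tau=h_1+h_2.$$

For $q\ge2$, (3.2) and the Cauchy–Schwarz inequality give

$$\|h_1\|_q\le K\int_0^{r^2}\tau^{\frac d{2q}}a\,\frac{d\tau}\tau\le KB\sqrt q\,r^{d/q},\qquad \operatorname*{osc}_{\Omega_r}h_2\le K\int_{r^2}^\infty\Big(\frac r{\sqrt\tau}\Big)^\kappa a\,\frac{d\tau}\tau\le KB.$$

With $h_0=h_2(x)$ we obtain $\langle|h-h_0|^q\rangle_{\Omega_r}\le(KB\sqrt q)^q$. Now sum the exponential series. □

**LEMMA 3.5.** *For each $B$ there are $q>1$ and $K$ such that $\|f(h)\|_q\le K$ for all $h\in X_{d/2}\cap L^\infty$ with $|h|_{d/2}\le B$.*

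*Proof.* Since $d/2\ge1$, we have $\|\nabla h\|_2\le KB$. Apply Lemma 3.2 and (3.5) at the reference coefficients, with $\varphi=\pm h$. This bounds the weighted Dirichlet energies of $u,v,w_j^n,w_j^p$ in terms of $B$. Hence the currents and the factors $\partial_jF$ are bounded as well.

Let $(\sigma,w)$ be $(\sigma_n,w_j^n)$ or $(\sigma_p,w_j^p)$, and put $z=\sigma^{1/2}|\nabla w|$. For small $r$, the function $\chi_j$ is constant on $\Omega'=\Omega_{\Lambda_0r}$ whenever $B(x,2r)$ meets a contact. Caccioppoli's inequality, (3.4) and Hölder's inequality thus give, with a suitable constant $w_0$,

$$\langle z^2\rangle_{\Omega_r}\le\frac K{r^2}\langle\sigma|w-w_0|^2\rangle_{\Omega_{2r}}\le K\langle\sigma^3\rangle_{\Omega'}^{1/3}\langle|\nabla w|^{3/2}\rangle_{\Omega'}^{4/3}\le K\langle\sigma^3\rangle_{\Omega'}^{1/3}\langle\sigma^{-6}\rangle_{\Omega'}^{1/6}\langle z^{12/7}\rangle_{\Omega'}^{7/6}.$$

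By Lemma 3.4, the product of the two factors containing $\sigma$ is at most $K(B)$.

The extension of $z$ by zero therefore satisfies a reverse Hölder inequality with exponents $12/7$ and $2$ on all small balls. Gehring's lemma [10, Chapter V] gives $\|z\|_{q_0}\le K\|z\|_2$, where $q_0>2$ and $K$ depend only on $B$ and the device. Hölder's inequality completes the proof, with $1/q=1/2+1/q_0$. □

*Proof of Theorem 2.1(i).* If $h_k\to h$ almost everywhere and the $h_k$ are uniformly bounded, then the usual energy estimate gives strong $H^1$ convergence of the states. Hence the currents converge. For $s>d/2$, the direct method and the compact embedding $X_s\subset L^\infty$ now give a minimizer.

Let $s=d/2$. For $\delta>0$, the same argument gives a minimizer $h_\delta\in X_{s+1}$ of $Q_\epsilon+\frac\delta2|\cdot|_{s+1}^2$. Comparison with $h=0$ bounds $|h_\delta|_s$ independently of $\delta$. The optimality condition reads

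$$h_\delta=(\epsilon+\delta A)^{-1}A^{-d/2}f(h_\delta).$$

The first operator has norm at most $1/\epsilon$ on $L^\infty$. The second maps $L^q$ to $L^\infty$ for every $q>1$. Lemma 3.5 therefore bounds $\|h_\delta\|_\infty$ independently of $\delta$.

Along a sequence $\delta\to0$, the $h_\delta$ converge weakly in $X_s$ and almost everywhere to some $\bar h\in X_s\cap L^\infty$. For every $k\in X_{s+1}$,

$$Q_\epsilon(\bar h)\le\liminf Q_\epsilon(h_\delta)\le Q_\epsilon(k).$$

For a general $k\in X_s\cap L^\infty$, apply this to $e^{-\tau A}k$. These functions are uniformly bounded and converge to $k$ in $X_s$ as $\tau\to0$. Hence $\bar h$ is a minimizer. □

For $s>d/2$ the argument applies to any objective that is bounded below and lower semicontinuous under uniform convergence of $h$. This includes the $H^{-1/2}$ tracking functional mentioned in [4].

### 3.4. Regularity.

With $W=-Ah$, the doping profile is $C=C^*-\lambda^2W+(n-n^*)-(p-p^*)$, where stars denote reference quantities. For $s<2$, the change in doping of an admissible design may be only a distribution. Optimal designs behave better.

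**COROLLARY 3.6.** *Let $s\ge1$ and let $h$ minimize (2.1). Then $W$ and $C-C^*$ belong to $L^q$ for some $q>1$. If $s\ge3/2$, then $W\in X_{2s-3}$ and $C-C^*\in L^2$.*

*Proof.* By (3.7), $\epsilon W=-A^{1-s}f(h)$. Lemma 3.5, applied with $V^*+h$ as reference potential, gives $f(h)\in L^q$, and $A^{1-s}$ is bounded on $L^q$. Proposition 3.3 gives $A^{-1/2}f(h)\in L^2$, whence $W\in X_{2s-3}$ for $s\ge3/2$. The densities are bounded by the maximum principle. □

In three dimensions, the minimizers at the critical order thus have $W\in L^2$, as required in the admissible set of [4].

## 4. Uniqueness and a Fast Iteration.

We now consider the tracking problem with $s\ge1$ and Lipschitz data. The gradient of $I$ in $X_s$ is $g(h)=A^{-s}f_1(h)$. Minimizing with $I$ replaced by its linearization gives the Gauss–Newton iteration

$$h^0=0,\qquad h^{k+1}=T(h^k),\qquad T(h)=t(h)g(h),\tag{4.1}$$

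where

$$t(h)=\frac{R(h)}{\epsilon+|g(h)|_s^2},\qquad R(h)=I^*-I(h)+(g(h),h)_s.$$

Like the method of [4], it needs only the scalar continuity equations and their adjoints, followed here by one application of $A^{-s}$.

*Proof of Theorem 2.2(i).* There is $\Lambda\ge1$ such that

$$|I(h+\varphi)-I(h)-(g(h),\varphi)_s|\le\Lambda|\varphi|_s^2,\qquad |g(h)-g(k)|_s\le\Lambda|h-k|_s,\qquad \|g(h)\|_\infty\le\Lambda\tag{4.2}$$

for all $h,k\in X_s$ with $\|h\|_\infty,\|k\|_\infty\le1$ and all $\varphi\in X_s\cap L^\infty$.

The first bound is (3.6). For the second, take $|\varphi|_s=|h-k|_s$. Then $(g(h)-g(k),\varphi)_s$ is a signed sum of three remainders, namely those for the increments $h\to h+\varphi$, $k\to h+\varphi$ and $k\to h$. For the third, (3.3) gives $\int_{\Omega_r}|f_1(h)|\le Kr^{d-2+2\kappa'}$. By (3.1), this implies $\|e^{-\tau A}f_1(h)\|_\infty\le K\tau^{\kappa'-1}e^{-c\tau}$, which is integrable against $\tau^{s-1}d\tau$.

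Put $D(h)=(\epsilon+|g(h)|_s^2)^{1/2}$, $\omega=D(0)$ and $c_*=1/(64\Lambda)$. The set

$$\mathcal K=\{h\in X_s:\ \|h\|_\infty\le1,\ |h|_s\le\omega/(16\Lambda)\}$$

is closed in $X_s$. For $h\in\mathcal K$, (4.2) gives $D(h)\ge\omega/2$ and $|R(h)-R(0)|\le\Lambda|h|_s^2$. Together with (2.2), this yields

$$|R(h)|\le\frac{\omega^2}{32\Lambda},\qquad |t(h)|\le\frac1{8\Lambda},\qquad |T(h)|_s\le\frac{|R(h)|}{D(h)}\le\frac\omega{16\Lambda}.$$

Thus $T$ maps $\mathcal K$ into itself. For $h,k\in\mathcal K$ we also have

$$|R(h)-R(k)|\le\Lambda|h-k|_s\big(|h-k|_s+|k|_s\big)\le\frac{3\omega}{16}|h-k|_s.$$

In a Hilbert space, $\big|x/|x|^2-y/|y|^2\big|=|x-y|/(|x||y|)$. Applying this to $(\sqrt\epsilon,g(h))$ and $(\sqrt\epsilon,g(k))$ shows that $g/D^2$ has Lipschitz constant at most $4\Lambda/\omega^2$ on $\mathcal K$. Consequently,

$$|T(h)-T(k)|_s\le\Big(\frac38+\frac18\Big)|h-k|_s.$$

The iteration therefore converges at the stated rate to a fixed point $\bar h=tg(\bar h)$, and the definition of $t$ gives $\epsilon t=I^*-I(\bar h)$.

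Finally, let $\varphi\in X_s\cap L^\infty$ be arbitrary and put $d_I=I(\bar h+\varphi)-I(\bar h)$. Then

$$Q_\epsilon(\bar h+\varphi)-Q_\epsilon(\bar h)=\frac12d_I^2-\epsilon t\big(d_I-(g(\bar h),\varphi)_s\big)+\frac\epsilon2|\varphi|_s^2\ge\frac{3\epsilon}8|\varphi|_s^2.$$

Hence $\bar h$ is the unique global minimizer. □

## 5. Examples of Nonexistence.

All devices in this section have two contacts. We write $\chi=\chi_1$ and take $u_D=\text{const}+\alpha_n\chi$ and $v_D=\text{const}-\alpha_p\chi$. Then

$$I(h)=\alpha_n\mathcal E(\sigma_n,\chi)+\alpha_p\mathcal E(\sigma_p,\chi).$$

Propositions 5.1 and 5.2 prove Theorem 2.2(ii). Together with Proposition 5.5 they prove Theorem 2.1(ii).

### 5.1. A Cubic Diode.

Let $\Omega=(0,1)^3$, with contacts $\Gamma_1$ at $x_3=1$ and $\Gamma_2$ at $x_3=0$. Let $\alpha_n>0$ and $\alpha_p\ge0$. The mobilities and $V^*$ are arbitrary.

**PROPOSITION 5.1.** *If $0<s<1$, $\epsilon>0$ and $I^*>I(0)$, then the tracking problem has infimum zero and no minimizer.*

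*Proof.* Fix $b<1/4$. For large $N$, divide the cross-section into $N^2$ equal squares. Through the centre of each, place a vertical cylinder of radius $r=e^{-N}$. Define

$$h(x)=2N\,\zeta(x_1,x_2)\min\{1,\ x_3/b,\ (1-x_3)/b\}.$$

Here $0\le\zeta\le1$ equals $1$ on the cylinders, vanishes outside those of radius $2r$, and satisfies $|\nabla\zeta|\le1/r$. Interpolation gives

$$|h|_s\le\|h\|_2^{1-s}\|\nabla h\|_2^s\le K(b)N^2e^{-(1-s)N}\to0.$$

Let $w$ realize $\mathcal E=\mathcal E(\sigma_n,\chi)$. At height $z$, let $w_1(z)$ be its mean over the cross-section and $w_2(z)$ its mean over the cylinders. In each square, the squared difference between the means over the square and the disc is at most $K\log(1/r)$ times the planar Dirichlet integral. Therefore

$$\int_0^1|w_1-w_2|^2\le\frac{K\mathcal E}N,\qquad \int_0^1|w_1'|^2\le K\mathcal E,\qquad \int_b^{1-b}|w_2'|^2\le\frac{Ke^{-2N}\mathcal E}{N^2r^2}=\frac{K\mathcal E}{N^2}.$$

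Pass from $w_1(0)=0$ to $w_1(1)=1$ through the values $w_1(z)$, $w_2(z)$, $w_2(1-z)$ and $w_1(1-z)$. Averaging over $z\in(b,2b)$ gives

$$1\le K\mathcal E\big(b+(bN)^{-1}+N^{-2}\big).$$

Choosing $b$ small and then $N$ large, we obtain arbitrarily large currents with arbitrarily small $|h|_s$. By continuity, a multiple $\theta h$ with $0<\theta<1$ has current exactly $I^*$. The infimum is therefore zero. Attaining it would require both $h=0$ and $I(h)=I^*$. □

### 5.2. A Planar Device with Two Materials.

Let $\Omega=(-2,2)\times(0,2)$, with contacts at $x_1=\pm2$. Take $V^*=0$, $\alpha_n=1$ and $\alpha_p=0$. In polar coordinates $(r,\vartheta)$, let $\mu_n=1$ for $\vartheta\in J=(\pi/4,3\pi/4)$, and $\mu_n=1/\delta$ elsewhere.

**PROPOSITION 5.2.** *Let $0<s<1$. If $\delta$ is small enough, then the tracking problem has no minimizer for any $\epsilon>0$ and any $I^*\ne I(0)$.*

*Proof.* Suppose that $h$ is a minimizer. Put $\sigma=\mu_ne^h$, $f=\sigma|\nabla u|^2$ and $\gamma=2-2s$. By (3.7), $h=tA^{-s}f$ with $t=(I^*-I(h))/\epsilon$. We have $t\ne0$, since otherwise $h=0$ and $I^*=I(0)$.

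Even reflection and Lemma 3.1 give $G_s(0,y)\ge c|y|^{-\gamma}$ for small $|y|$. Since $h$ is bounded and $f\ge0$, Fatou's lemma yields

$$\int_\Omega|y|^{-\gamma}f(y)\,dy<\infty.\tag{5.1}$$

The mean of $|x-y|^{-\gamma}$ over $x\in B(0,r)$ is at most $K|y|^{-\gamma}$. Dominated convergence therefore gives

$$\langle|h-h_0|\rangle_{\Omega\cap B(0,r)}\to0\quad(r\to0),\qquad h_0=t\int G_s(0,y)f(y)\,dy.\tag{5.2}$$

Let $w$ be the stream function of $\sigma\nabla u$, normalized to equal $0$ on the bottom side and $I(h)>0$ on the top. It solves $\operatorname{div}(\sigma^{-1}\nabla w)=0$, with natural boundary conditions on the contacts. The maximum principle and Harnack's inequality give $w>0$ in $\Omega$. Testing with $\zeta^2/w$, for $\zeta$ compactly supported in $\Omega$, gives Moser's logarithmic estimate

$$\int\sigma^{-1}\zeta^2|\nabla\log w|^2\le4\int\sigma^{-1}|\nabla\zeta|^2.$$

Use the conformal coordinates $(\tau,\vartheta)$ with $\tau=-\log r$. Let $\zeta$ be a product cutoff equal to $1$ on $[1,T+1]\times J$ and supported in $[0,T+2]\times[\pi/8,7\pi/8]$. Its angular derivative is supported where $\sigma^{-1}=\delta e^{-h}$. By (5.2) and the boundedness of $h$,

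$$\int_1^{T+1}\!\!\int_Je^{-h}|\partial_\tau\log w|^2\le K\delta e^{-h_0}T+o(T),\qquad \int_1^{T+1}\!\!\int_Je^h\le Ke^{h_0}T+o(T),$$

with an absolute constant $K$. Hence $\int_1^{T+1}\!\int_J|\partial_\tau\log w|\le K\sqrt\delta\,T+o(T)$.

By Jensen's inequality, the mean of $w^2$ over $[T,T+1]\times J$ is at least $e^{-K_0\sqrt\delta\,T-o(T)}$, where $K_0$ is absolute. On the other hand, $w=0$ at $\vartheta=0$. Poincaré's inequality and (5.1) therefore bound this mean by a constant times $e^{-\gamma T}$. These bounds contradict each other if $K_0\sqrt\delta<\gamma$. □

### 5.3. A Device with a Singular Point.

Let $d=3$, $1\le s<3/2$, $\epsilon>0$ and $\gamma=3-2s\in(0,1]$. We construct an unbounded solution $\bar h$ of the optimality equation, in which current flows towards a point along one narrow cone and returns along another. We then show that admissible designs approach its cost but never reach it.

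Four parameters are fixed in the following order: a large integer $N\ge4$, a large $L\ge2$, a small $\delta>0$, and a small $r_0<1/2$. In this subsection $K$ depends only on $s$. The constants $K_N,K_L,K_\delta$ may also depend on $\epsilon$ and on the parameters up to the one indicated. **None of them depends on $r_0$.**

We use spherical coordinates with radius $r$ and polar angle $\vartheta$.

*The angular profile.* On $[0,\pi/2]$ put

$$S_0(\vartheta)=N\big(1-N|\vartheta-\pi/4|\big)_+,\qquad S=S_0+\delta.$$

We call the support of $S_0$ the *belt*. It lies in $\{\vartheta<\pi/3\}$. Let $g>0$ be the first eigenfunction of

$$-(S\sin\vartheta\,g')'=\ell S\sin\vartheta\,g,\qquad g(0)=1,\quad g'(0)=0,\quad g(\pi/2)=0.$$

A test function equal to $1$ on $[0,\pi/3]$ shows that $0<\ell\le K\delta$. The function

$$k=-S\sin\vartheta\,g'=\ell\int_0^\vartheta Sg\sin\vartheta'\,d\vartheta'$$

is increasing, and $g$ is decreasing. This formula gives $S|g'|\le K_N\delta$ everywhere, and $|g'|\le\ell$ between the pole and the belt. On the belt, $|g'|\le K_N\delta/(S_0+\delta)$. By dominated convergence,

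$$Sg'^2\le K_N\delta,\qquad \eta:=\delta+\max_{\rm belt}(1-g)\to0\quad(\delta\to0).\tag{5.3}$$

We take $\delta$ so small that $\eta\le1/2$, $k\le1$ and $\ell\le\gamma^2/8$. Extend $S$ and $k$ evenly, and $g$ oddly, across the equator.

*The radial profile.* Let $\beta_0$ be the larger root of $\beta+\ell/\beta=\gamma$. Put $\beta_1=3\gamma/4<\beta_0$ and $\gamma_1=\beta_1+\ell/\beta_1<\gamma$. Let $\beta(r)$ equal $\beta_0$ for $r\le r_0$ and $\beta_1$ for $r\ge2r_0$, and be linear in between. Define

$$a(r)=\exp\int_1^r\beta\,\frac{dr'}{r'},\qquad b(r)=\exp\int_1^r\frac\ell\beta\,\frac{dr'}{r'},\qquad E=ab.$$

Then

$$\gamma_1\le r(\log E)'\le\gamma,\qquad r\big(\log(a/b)\big)'\ge\gamma/2.\tag{5.4}$$

Moreover, $E=r^{\gamma_1}$ for $r\ge2r_0$, and $E=E_0r^\gamma$ for $r\le r_0$. By (5.4), $E_0\ge(2r_0)^{\gamma_1-\gamma}$ and $E\le E_0r^\gamma$ everywhere. Set

$$\bar u=ag,\qquad \bar\sigma=\frac{bS}{r^2a'},\qquad \bar f=\bar\sigma|\nabla\bar u|^2=\frac E{r^3}S\Big(\beta g^2+\frac{g'^2}\beta\Big).$$

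Direct differentiation gives $\operatorname{div}(\bar\sigma\nabla\bar u)=0$ and $\nabla\bar u\cdot\nabla(bk)=0$ away from the origin.

*The geometry.* Let $\widetilde\Omega=\{|\bar u|<5,\ bk<5\}$. Equivalently,

$$\widetilde\Omega=\Big\{r\max\big((|g|/5)^{1/\beta_1},\,(k/5)^{\beta_1/\ell}\big)<1\Big\}.$$

This domain contains $B(0,5)$ and does not depend on $r_0$. Its contacts are the boundary parts where $\bar u=\pm5$. The maximum above is a positive Lipschitz function of $\vartheta$. By the monotonicity of $g$ and $k$, a radial bi-Lipschitz map takes $\widetilde\Omega$ to a ball and the contacts to two polar caps.

Let $\Omega$ be the sector of $\widetilde\Omega$ with azimuth in $(0,\pi/N)$, with insulating flat sides. Both geometries are regular in the sense of Section 2.

The field $\bar\sigma\nabla\bar u$ is tangential to the insulating boundary. Its absolute flux through the sphere of radius $r$ is $O(b(r))$, which tends to $0$ with $r$. A cutoff at the origin therefore gives

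$$\int_\Omega\bar\sigma\nabla\bar u\cdot\nabla w=0\qquad\text{for }w\in H\cap L^\infty\text{ with }\int_\Omega\bar\sigma|\nabla w|^2<\infty.\tag{5.5}$$

Repeated even reflection identifies $A$ with the restriction of the mixed Laplacian $\widetilde A$ of $\widetilde\Omega$ to symmetric functions. By interpolation between orders $0$ and $2$, multiplication by a fixed cutoff in $C_c^\infty(B(0,4))$ maps $D((1+\widetilde A)^{s/2})$ to $H^s(\mathbb R^3)$ with norm at most $K$. Hardy's inequality [12] states that

$$\big\||x|^{-\nu}z\big\|_{L^2(\mathbb R^3)}\le K(\nu)\|z\|_{H^\nu(\mathbb R^3)},\qquad 0\le\nu<3/2.$$

Using it with $\nu=s$ and $\nu=s-1$, we obtain

$$\int_{\Omega\cap\{r<3\}}r^{\gamma-3}\big(\varphi^2+r^2|\nabla\varphi|^2\big)\le K\big(|\varphi|_s^2+\|\varphi\|_2^2\big)\le K_\delta|\varphi|_s^2.\tag{5.6}$$

The first constant is independent of $N$, because reflection multiplies both sides by $2N$.

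*The reference potential.* Near the origin, $\log\bar\sigma=\alpha\log(1/r)+O(1)$, where $\alpha=1+\beta_0-\ell/\beta_0\in(1,2)$. Let $m_0=\int_{\mathbb S^2}Sg^2$, so that $m_0\ge1/K$ and $\int_{\mathbb S^2}Sg'^2=\ell m_0$. Lemma 3.1, applied on $\widetilde\Omega$, gives

$$A^{-s}\bar f=c_s\gamma m_0E_0\log(1/r)+O(1).$$

These two $O(1)$ terms may depend on $r_0$. Define

$$t=\frac\alpha{c_s\gamma m_0E_0},\qquad \bar h=tA^{-s}\bar f,\qquad V^*=\log\bar\sigma-\bar h.$$

Then $\bar h$ is unbounded, $V^*$ is bounded, and

$$tE(r)\le Kr^\gamma,\qquad t\to0\quad(r_0\to0).\tag{5.7}$$

We have $\bar f\le K_\delta r^{\gamma_1-3}$ and $2\gamma_1>\gamma$. Thus (5.6) gives $\int|\varphi|\bar f\le K_\delta|\varphi|_s$, and so

$$|\bar h|_s\le K_\delta t,\qquad (\bar h,\varphi)_s=t\int\varphi\bar f\quad\text{for }\varphi\in X_s.\tag{5.8}$$

Since $|\nabla\log\bar\sigma|=O(1/r)$, it follows that $V^*\in H^1\cap L^\infty$.

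We take unit mobilities, $\alpha_n=100$ and $\alpha_p=0$. Then $I(h)=\mathcal E(e^{V^*+h},\bar u)$. Finally, put

$$\bar I=\int_\Omega\bar f,\qquad I^*=\bar I+\epsilon t,\qquad \bar Q=\frac12\epsilon^2t^2+\frac\epsilon2|\bar h|_s^2.$$

**LEMMA 5.3.** *The infimum of the tracking problem is at most $\bar Q$.*

*Proof.* The functions $h_i=tA^{-s}(\bar f\,1_{r>1/i})$ are bounded, nonnegative, and increase to $\bar h$. By the estimate leading to (5.8), they converge to $\bar h$ in $X_s$. Clearly $I(h_i)\le\bar I$.

The functions realizing $\mathcal E(e^{V^*+h_i},\bar u)$ are bounded in $H^1\cap L^\infty$. Let $w$ be a weak limit point. Lower semicontinuity and monotone convergence give $\int\bar\sigma|\nabla w|^2\le\lim I(h_i)$. By (5.5), the left side is at least $\bar I$. Hence $Q_\epsilon(h_i)\to\bar Q$. □

For the reverse inequality we use the weighted seminorm

$$[\varphi]^2=\int_{\Omega\cap\{r<3\}}\frac E{r^3}\big(\varphi^2+r^2|\nabla\varphi|^2\big)\,dx.$$

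If $r_0$ is small enough, then

$$t[\varphi]^2\le K|\varphi|_s^2\qquad\text{for all }\varphi\in X_s.\tag{5.9}$$

On the spectral subspace where $A>1$, this follows from (5.7) and the first inequality in (5.6). The complementary subspace is finite-dimensional and independent of $r_0$. On its unit ball, $t[\varphi]^2\to0$ uniformly, by (5.6), (5.7) and dominated convergence, since $tE\to0$ pointwise.

The following estimate replaces Lemma 3.2 at the singular coefficient $\bar\sigma$.

**LEMMA 5.4.** *Let $h\in X_s\cap L^\infty$ and $\varphi=h-\bar h$. If $[\varphi]\le1$, then*

$$I(h)-\bar I-\int\varphi\bar f\le\Big(\frac KN+\frac{K_N}L+K_L\eta\Big)[\varphi]^2+K_\delta\big(|\varphi|_s^2+[\varphi]^3\big).\tag{5.10}$$

*Proof.* We construct a competitor for $\mathcal E(\bar\sigma e^\varphi,\bar u)$ on the upper half of $\Omega$ that vanishes on the equator. The lower half is treated in the same way. Since $\varphi$ is unbounded near the origin, $[\varphi]>0$. Define $\rho\in(0,1)$ by $E(\rho)=[\varphi]^2/L^2$.

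*Step 1: Good slices.* Let $\Sigma$ be the part of the upper unit hemisphere with azimuth in $(0,\pi/N)$. Put $y(r)=\|\varphi(r\,\cdot)\|_{H^1(\Sigma)}$, so that $\int_0^3Ey^2\,dr/r\le[\varphi]^2$. Call a radius $r$ *good* if $y(r)\le L$. The good radii fill at least half of $(1,2)$.

For fixed $\vartheta\in(\pi/3,\pi/2)$, integrate $E(\varphi^2+r^2|\nabla\varphi|^2)$ over the azimuth and over $0<r<3$ with the measure $dr/r$. Call $\vartheta$ *good* if the result is at most $K[\varphi]^2$. For a suitable $K$, the good angles fill at least half of $(\pi/3,\pi/2)$.

Let $\mathcal G$ be the set of points with $\rho<r<2$ whose radius or polar angle is good. On a fixed two-dimensional Lipschitz domain, Trudinger's inequality [17] gives $\|z\|_{L^q}\le\text{const}\cdot\sqrt q\,\|z\|_{H^1}$ for $q\ge2$. Hence

$$\int z^2e^z\le\text{const}(B)\,\|z\|_{H^1}^2\qquad\text{if }\|z\|_{H^1}\le B.$$

This applies on good spheres. It also applies on good cones within any dyadic shell $T\subset\{r<2\}$ that meets $\{r>\rho\}$. Indeed, $E\ge E(\rho)/2$ on $T$, so the rescaled $H^1$ norm on such a cone is at most $KL$. Integration over the slices gives

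$$\int_{\mathcal G\cap T}\varphi^2e^\varphi\le K_L\int_T\big(\varphi^2+r^2|\nabla\varphi|^2\big).\tag{5.11}$$

*Step 2: A radial correction.* Put $m_1=\int_\Sigma S_0g^2\le K/N$. Let $\nu$ be the probability measure on $\Sigma$ with density $S_0g^2/m_1$, and define

$$\varphi_1(r)=\int\varphi(r\,\cdot)\,d\nu,\qquad \varphi_2(r)=\log\int e^{\varphi(r\,\cdot)}d\nu.$$

The support of $\nu$ is uniformly bi-Lipschitz equivalent to a square of side $1/N$. Relative to normalized area on this support, $\nu$ has density at most $K$. The planar Dirichlet integral is scale invariant, so the Poincaré and Trudinger inequalities give $\|\varphi-\varphi_1\|_{L^q(\nu)}\le K\sqrt q\,y$. Since $\varphi-\varphi_1$ has mean zero, these moment bounds imply the sub-Gaussian estimate $\int e^{\varphi-\varphi_1}d\nu\le e^{Ky^2}$. Thus

$$0\le\varphi_2-\varphi_1\le Ky^2,\qquad |\varphi_1|\le K_Ny.\tag{5.12}$$

For $r\le1$, let $\theta(r)=e^{-\varphi_2(r)}$ if $r$ is good and $r>\rho$, and let $\theta(r)=0$ otherwise. Put

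$$\psi(r)=\int_0^r\theta a'\,dr',\qquad \hat\theta=\psi/a.$$

Then $0\le\theta,\hat\theta\le K_L$ and $|\theta-1|\le K_L(y+1_{r\le\rho})$. By (5.4),

$$E^{1/2}|\hat\theta-1|(r)\le\int_0^r\Big(\frac{r'}r\Big)^{\gamma/4}E^{1/2}|\theta-1|(r')\,\frac{dr'}{r'}.$$

Young's convolution inequality and $\int_0^\rho E\,dr/r\le KE(\rho)$ now give

$$\int_0^1E\big((\theta-1)^2+(\hat\theta-1)^2\big)\frac{dr}r\le K_L[\varphi]^2.\tag{5.13}$$

We also have $|\psi(1)-1|\le K_L\big(\int_0^1ay\,dr/r+a(\rho)\big)$. Here $a\le r^{3\gamma/4}$, and (5.4) gives $a(\rho)^2\le E(\rho)\rho^{\gamma/2}\le E(\rho)^{3/2}$. By the Cauchy–Schwarz inequality and (5.6),

$$|\psi(1)-1|^2\le K_\delta\big(|\varphi|_s^2+[\varphi]^3\big).\tag{5.14}$$

*Step 3: The competitor.* Choose monotone cutoffs $\xi(r)$ and $\zeta(\vartheta)$ that fall from $1$ to $0$ across $(1,2)$ and $(\pi/3,\pi/2)$, respectively. By Step 1, their derivatives can be taken bounded by $K$ and zero outside the good radii and good angles. Define

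$$\begin{aligned}U_0&=\psi g,& U_1&=\psi\zeta&&\text{for }r\le1,\\ U_0&=\big(a+(\psi(1)-1)\xi\big)g,& U_1&=\psi(1)\xi\zeta&&\text{for }r>1.\end{aligned}$$

These functions are Lipschitz and vanish on the equator. With $\Phi=\min\{1,(2-\varphi)_+\}$, set

$$U=\Phi U_0+(1-\Phi)U_1.$$

Then $U\in H^1$. Moreover, $U=\bar u$ on the contact, because $\varphi$ vanishes there. By (5.5), the left side of (5.10) is at most the integral, over both halves, of

$$\mathcal R=\bar\sigma\big(e^\varphi|\nabla U|^2-(1+\varphi)|\nabla\bar u|^2-2\nabla\bar u\cdot\nabla(U_0-\bar u)\big).$$

*Step 4: The region $r<1$.* Put

$$P(x,\varphi)=e^\varphi x^2-2x+1-\varphi=(x-1)^2+(e^\varphi-1)(x^2-1)+(e^\varphi-1-\varphi).$$

We claim that

$$\mathcal R\le\frac E{r^3}\Big\{\beta S_0g^2P(\theta,\varphi)+K_L\eta\Big(\varphi^2+r^2|\nabla\varphi|^2+(\theta-1)^2+(\hat\theta-1)^2+\varphi^2e^\varphi1_{\mathcal G}\Big)\Big\}.\tag{5.15}$$

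Where $\varphi\le1$, we have $U=U_0$ and

$$\mathcal R=\frac E{r^3}\big(\beta Sg^2P(\theta,\varphi)+\beta^{-1}Sg'^2P(\hat\theta,\varphi)\big).$$

On this set, $P(x,\varphi)\le K_L(\varphi^2+(x-1)^2)$ for $x=\theta,\hat\theta$. So (5.15) follows from (5.3).

Where $\varphi>1$, write $U=\psi Z$ with $Z=\Phi g+(1-\Phi)\zeta\in[0,1]$. Then

$$\nabla Z=\Phi\nabla g+(1-\Phi)\nabla\zeta+(g-\zeta)\nabla\Phi.$$

Since $\zeta=1$ on the belt, (5.3) gives

$$S|g-\zeta|+Sg'^2+S\zeta'^2\le K_N\eta,\qquad SZ^2\le S_0g^2+K_N\eta.$$

Both $\Phi$ and $\nabla\Phi$ vanish where $\varphi\ge2$. Both $\theta$ and $\hat\theta\zeta'$ vanish outside $\mathcal G$. Expanding $|\nabla U|^2=\psi'^2Z^2+2\psi\psi'Z(g-\zeta)\partial_r\Phi+\psi^2|\nabla Z|^2$, we obtain

$$\bar\sigma e^\varphi|\nabla U|^2\le\frac E{r^3}\Big\{\beta S_0g^2e^\varphi\theta^2+K_L\eta\big(1+r^2|\nabla\varphi|^2+e^\varphi1_{\mathcal G}\big)\Big\}.$$

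The remaining terms of $\mathcal R$ equal

$$\frac E{r^3}\big(\beta Sg^2(1-\varphi-2\theta)+\beta^{-1}Sg'^2(1-\varphi-2\hat\theta)\big).$$

Both summands are nonpositive. Keeping only the $S_0$ part of the first, and using $1<\varphi^2$, proves (5.15).

By (5.11) and (5.13), the terms in (5.15) carrying the factor $\eta$ have integral at most $K_L\eta[\varphi]^2$. The first term has integral

$$m_1\int_0^1\beta E\,\big(e^{\varphi_2}\theta^2-2\theta+1-\varphi_1\big)\frac{dr}r.$$

For good $r>\rho$, the expression in parentheses is $1-e^{-\varphi_2}-\varphi_1$. By (5.12), this is at most $\varphi_2-\varphi_1\le Ky^2$. For all other $r$ it is

$$1-\varphi_1\le K_N\big(y^2/L+L\,1_{r\le\rho}\big).$$

Since $m_1\le K/N$ and $LE(\rho)=[\varphi]^2/L$, the integral is at most $(K/N+K_N/L)[\varphi]^2$.

*Step 5: The region $r>1$.* Here $\bar\sigma$ and $|\nabla\bar u|$ are at most $K_\delta$, and $|\nabla(U_0-\bar u)|\le K_\delta|\psi(1)-1|$. Where $\varphi\le1$,

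$$\mathcal R=\bar\sigma\big(|\nabla(U_0-\bar u)|^2+(e^\varphi-1)(|\nabla U_0|^2-|\nabla\bar u|^2)+(e^\varphi-1-\varphi)|\nabla\bar u|^2\big)\le K_\delta\big(\varphi^2+|\psi(1)-1|^2\big).$$

Where $\varphi>1$, we use that $\nabla U_1$ vanishes outside $\mathcal G$. This gives

$$\mathcal R\le K_\delta\big(\varphi^2+|\nabla\varphi|^2+\varphi^2e^\varphi1_{\mathcal G}\big).$$

By (5.11), (5.14) and $s\ge1$, this region contributes at most $K_\delta(|\varphi|_s^2+[\varphi]^3)$. □

**PROPOSITION 5.5.** *For suitable $N,L,\delta,r_0$, the tracking problem for this device has no minimizer.*

*Proof.* Suppose that an admissible $h$ satisfies $Q_\epsilon(h)\le\bar Q$, and put $\varphi=h-\bar h\ne0$. Then $|h|_s^2\le\epsilon t^2+|\bar h|_s^2$. By (5.8) and (5.9),

$$|\varphi|_s\le K_\delta t,\qquad [\varphi]^2\le K_\delta t.$$

For small $r_0$, Lemma 5.4 therefore applies. Together with (5.9) it gives

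$$t\Big(I(h)-\bar I-\int\varphi\bar f\Big)\le\Big(\frac KN+\frac{K_N}L+K_L\eta+K_\delta\sqrt t\Big)|\varphi|_s^2.$$

By (5.3) and (5.7), we can choose $N$, $L$, $\delta$ and $r_0$, in this order and independently of $h$, so that the factor on the right is at most $1/4$. Using (5.8) once more,

$$Q_\epsilon(h)-\bar Q=\frac12\big(I(h)-\bar I\big)^2-\epsilon t\Big(I(h)-\bar I-\int\varphi\bar f\Big)+\frac\epsilon2|\varphi|_s^2\ge\frac\epsilon4|\varphi|_s^2>0.$$

This is a contradiction. Every admissible design thus has cost greater than $\bar Q$, and Lemma 5.3 shows that the infimum is not attained. □

## 6. Conclusions.

For contact-current objectives and the devices of Section 2, the second-order penalty of [4] can be lowered to order $d/2$, and no further, while retaining bounded optimal potentials for all targets. For nearby targets and Lipschitz contact data, order one is necessary and sufficient in both dimensions. It then also gives uniqueness and a linearly convergent decoupled iteration.

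The necessity statements concern the whole class of devices. The example of Section 5.1 allows arbitrarily smooth coefficients. The example of Section 5.2 has a discontinuous mobility, and that of Section 5.3 has a reference potential that is only known to lie in $H^1\cap L^\infty$. We have not determined whether smooth coefficients permit lower orders in those two ranges. Recombination terms and current-density objectives at the critical order are also not treated here.
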